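# Sharp Limits to the Global Convergence of a Hybrid Gauss-Newton Structured BFGS Method for Polynomial Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Gauss-Newton structured BFGS method of Zhou and Chen satisfies $\liminf\|\nabla f(x_k)\|=0$ on smooth least squares problems with a bounded level set. We show that the lower limit cannot be replaced by a limit, even for polynomial residuals and almost all starting points. For any initial matrix and any parameters with Armijo constant below $1/2$, we construct a coercive polynomial problem in three variables and a nonempty open set of starting points from which the iterates have exactly six accumulation points. Five are nondegenerate local minimizers and the sixth is not stationary. It is approached by $\Theta(\log N)$ of the first $N$ iterates. This count is optimal: if the level set is bounded and the stationary accumulation points are nondegenerate, then only $O(\log N)$ of the first $N$ gradient norms exceed any fixed tolerance.

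**Keywords.** Nonlinear least squares, Gauss-Newton method, structured BFGS method, global convergence, counterexample.

**AMS subject classification.** 90C53, 65K05

## 1 Introduction

We consider the nonlinear least squares problem
$$\min f(x)=\tfrac12\|r(x)\|^2,\quad x\in R^n, \tag{1.1}$$
where $r:R^n\to R^m$ is twice continuously differentiable with Jacobian $J$. We write
$$g=\nabla f=J^Tr,\qquad G=J^TJ,\qquad S=\sum_i r_i\nabla^2r_i,$$
so that $\nabla^2f=G+S$. For iterates $x_k$ we put $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$.

Hybrid methods for (1.1), such as that of Fletcher and Xu [6], switch between Gauss-Newton and quasi-Newton steps. Zhou and Chen [13] approximate $S$ by a positive definite BFGS matrix and take a regularized Gauss-Newton step whenever a curvature test fails. For a bounded level set they prove
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$
For nonzero residuals they prove a superlinear rate, assuming among other things that $x_k$ converges to a minimizer at which $S$ is positive definite. It is natural to ask whether (1.2) can be improved to $g_k\to0$, and whether it suffices that such a minimizer be an accumulation point.

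These questions also arise for other safeguarded methods. Mannel [9] gives a limited memory method whose accumulation points are all stationary, and remarks that he knows no such result for the cautious update of Li and Fukushima [7]. For polynomial data one may expect positive answers, since bounded sequences that satisfy the strong descent conditions of Absil, Mahony and Andrews [1] converge when $f$ is analytic.

The known counterexamples concern methods without safeguards. Powell [12], Dai [3] and Mascarenhas [10] showed that BFGS can approach a cycle of nonstationary points. Dai [4] found a polynomial example, which is unbounded below. Mascarenhas [11] obtained nonpolynomial examples with bounded level sets for BFGS and Gauss-Newton. Recent examples cover arbitrary Wolfe constants [5] and the DFP method [8]. These constructions fit a function to one prescribed orbit, along which (1.2) fails.

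Two difficulties prevent their use here. First, the safeguard forces the waiting times between visits to a nonstationary point to be unbounded, while a polynomial cannot be adjusted separately at each visit. Second, the long steps of such an orbit amplify errors by unbounded factors, which works against an open set of starting points.

In this paper, we answer both questions negatively for a coercive polynomial problem and an open set of starting points. The iterates circulate among five minimizers while the BFGS matrix approaches rank one. When it is close enough, one Armijo test fails, and the shortened step lands near a nonstationary point. The line search itself therefore times the visits. The idea of approaching a polygon at a geometric rate and interpolating comes from [3, 4, 10, 11, 12].

In Section 2 we state the method and bound the number of large gradients, using the potential function of Byrd and Nocedal [2]. In Section 3 we construct the example, which attains this bound.

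## 2 Algorithm and convergence analysis

For two points $x,x^+$ let
$$z(x,x^+)=\frac{\|r(x^+)\|}{\|r(x)\|}\big(J(x^+)-J(x)\big)^Tr(x^+),\qquad Z(x,x^+)=\frac{zz^T}{z^T(x^+-x)}.$$

**Algorithm 2.1** (Zhou and Chen [13])

**Step 1.** Choose $x_0$, a symmetric positive definite $A_0$, $\delta,\rho\in(0,1)$ and $\epsilon>0$. Put $B_0=G(x_0)+A_0$ and $k=0$.

**Step 2.** Put $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{2.1}$$

**Step 3.** Put $z_k=z(x_k,x_{k+1})$. If $z_k^Ts_k\ge\epsilon\|s_k\|^2$, set
$$A_{k+1}=A_k-\frac{A_ks_ks_k^TA_k}{s_k^TA_ks_k}+Z(x_k,x_{k+1}),\qquad B_{k+1}=G(x_{k+1})+A_{k+1}.$$
Otherwise set $A_{k+1}=A_k$ and $B_{k+1}=G(x_{k+1})+\|r(x_{k+1})\|I$.

**Step 4.** Increase $k$ by one and return to Step 2.

In the first case of Step 3 we call iteration $k$ *updating*. In the second case we call iteration $k+1$ a *GN iteration*. We suppose that $g_k\ne0$ for all $k$, put $f^*=\lim f(x_k)$, and use two assumptions.

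**Assumption A.** The level set $\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption B.** $\nabla^2f$ is nonsingular at every stationary accumulation point of $\{x_k\}$.

For a positive definite matrix $H$ let
$$l_k(H)=\frac{s_k^THs_k}{\|s_k\|^2}\ \le\ u_k(H)=\frac{\|Hs_k\|^2}{s_k^THs_k}.$$
Under Assumption A, the standard backtracking estimate [2, Lemma 4.1], [13, Lemma 2.4] gives $c_1>0$ with
$$\alpha_k\ge c_1\min\{1,l_k(B_k)\}. \tag{2.2}$$
Moreover, (2.1) and $\alpha_k\le1$ give
$$f(x_k)-f(x_{k+1})\ \ge\ \delta\alpha_k\|g_k\|^2/u_k(B_k)\ \ge\ \delta\, l_k(B_k)\|s_k\|^2. \tag{2.3}$$

**Lemma 2.1.** *Let Assumption A hold and put $w_k=u_k(A_k)-\ln l_k(A_k)\ge1$. Then $\|A_k\|=O(k)$, and there is $c_2$ such that the sum of $w_k$ over the updating iterations $k<N$ is at most $c_2N$.*

*Proof.* We follow [2]. Since $\|z_k\|=O(\|s_k\|)$, an updating iteration satisfies
$$\operatorname{tr}A_{k+1}\le\operatorname{tr}A_k-u_k(A_k)+O(1),\qquad \det A_{k+1}\ge\epsilon\det A_k/l_k(A_k).$$
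The first inequality bounds $\|A_k\|$. Together they show that the positive quantity $\operatorname{tr}A_k-\ln\det A_k$ increases by at most $O(1)-w_k$. Summation finishes the proof. □

If $f^*=0$, then $g_k\to0$ under Assumption A. The next theorem treats the other case.

**Theorem 2.1.** *Let Assumptions A and B hold and $f^*>0$. Then there is $\theta\in(0,1)$ such that $\|g_k\|\le\theta^k$ for all but $O(\log N)$ of the indices $k\le N$.*

*Proof.* Call iteration $k$ good if it is a GN iteration, or if it is updating and $w_k\le4c_2$. At least $(N-1)/2$ of the first $N$ iterations are updating or GN iterations. By Lemma 2.1, at least $N/4-1$ are good.

At good iterations $l_k(B_k)$ is bounded away from zero and $u_k(B_k)$ is bounded. For GN iterations this follows from $f^*>0$. For the others, use the bound on $w_k$ together with $l_k(G+A_k)\ge l_k(A_k)$ and $u_k(G+A_k)\le\|G\|+u_k(A_k)$. Hence a good iteration decreases $f$ by at least a fixed multiple of $\|g_k\|^2$.

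Assumption B and compactness give $f(x_k)-f^*=O(\|g_k\|^2)$. Therefore $f(x_k)-f^*=O(\theta^{4k})$ for some $\theta\in(0,1)$.

Let $k$ be large and $\|g_{k+1}\|>\theta^{k+1}$. Then iteration $k+1$ is not good, so iteration $k$ is updating. If $\|g_k\|\le\theta^{k+1}/2$, then $\theta^k=O(\|s_k\|)$, and (2.3) gives $l_k(B_k)=O(\theta^{2k})$. Otherwise (2.2), (2.3) and $\|B_k\|=O(k)$ give $l_k(B_k)=O(k\theta^{2k})$. In both cases $k$ is not a GN iteration, $l_k(A_k)\le\theta^k$, and $w_k\ge k\ln(1/\theta)$.

Let $k_1<k_2<\cdots$ be these indices. Lemma 2.1 gives $k_1+\dots+k_i\le c_3k_i$ for some $c_3>1$. These partial sums thus grow at least by the factor $c_3/(c_3-1)$ at each term, so $i=O(\log k_i)$. □

## 3 A polynomial example

In this section we show that the logarithm in Theorem 2.1 is attained. Let $n=3$, $\delta\in(0,\frac12)$ and $\rho\in(0,1)$. Until the final proof we assume $\epsilon\le1/8$. Fix $\mu\in(0,1/128)$ such that
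$$\omega:=\tfrac38-\delta\big(\tfrac34+\mu\big)>0.$$
Let $\Phi(x)=x-(G(x)+\|r(x)\|I)^{-1}g(x)$ be the result of a full GN step. After an updating iteration $k$, we call $R=A_{k+1}-Z(x_k,x_{k+1})$ the *remainder*.

**Lemma 3.1.** *We have $Rs_k=0$ and $0\preceq R\preceq A_k$. If $z'^Ts_k\ne0$ and $\Pi=I-s_kz'^T/(z'^Ts_k)$, then $R\preceq\Pi^TA_k\Pi$. In particular, if $z'$ and $R'$ are the vector $z$ and the remainder of the preceding updating iteration, then $R\preceq\Pi^TR'\Pi$.*

*Proof.* Use $x^TRx=\min_{\theta\in R}(x+\theta s_k)^TA_k(x+\theta s_k)$ and $z'^T\Pi=0$. □

We first build a minimizer near which a GN step is followed by a long step to a prescribed target $T(t)$, provided that the remainder is neglected. We use local orthonormal coordinates $y$ and a small parameter $t>0$.

**Lemma 3.2.** *Let $\gamma,\sigma\in R$. Let $T(t)=Le_3+t\xi+O(t^2)$ and $h(t)=\frac12+\frac38t^2+O(t^3)$ be analytic, with $L>0$ and $|\xi_1|\le\mu$. Put*
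$$\kappa=\mu/L,\quad Y(t)=(t,0,\tfrac23\kappa t^2)^T,\quad \zeta=(1,\gamma,0)^T,\quad D=\operatorname{diag}(1,1,t),\quad \hat x=(\xi_1,\xi_2,L)^T.$$
*There is an analytic map $r=(r_0,r_1,r_2,r_3)^T$ near $0$, with $r(0)=(1,0,0,0)^T$ and $g(0)=0$, such that the quantities*
$$g=g(Y(t)),\quad z=z(Y(2t),Y(t)),\quad B=G(Y(t))+Z(Y(2t),Y(t)),\quad d=T(t)-Y(t)$$
*have the following properties.*

(a) *$\Phi(Y(2t))=Y(t)$, $f(Y(t))=h(t)+O(t^{100})$ and $Bd+g=O(t^{100})$.*

(b) *$z=-t\zeta/4+O(t^2)$, $z^Td\ge t^2/5$, $e_3^Tg=O(t^2)$ and $g^Td=-(\frac34+\mu)t^2+O(t^3)$.*

(c) *$B=D(\hat B+O(t))D$, where $\hat B\succ0$ and $\hat B\hat x=\kappa e_3$.*

(d) *$G(0)=\operatorname{diag}(C,0)$, and*
$$C=\begin{pmatrix}1/2&-\gamma/2\\-\gamma/2&1+5\gamma^2/2\end{pmatrix},\qquad S(0)=\begin{pmatrix}1/4&\gamma/4&0\\\gamma/4&\sigma&0\\0&0&1\end{pmatrix}.$$

(e) *The linear parts of $r_0,r_3$ vanish, and those of $r_1,r_2$ are independent forms in $y_1,y_2$. If $h'''(0)=0$, then on the plane $y_3=0$ there are no cubic terms in $r_0$ and no quadratic terms in $r_1,r_2$.*

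*Proof.* Let $U(t)$ be an upper triangular polynomial matrix such that $\hat G=U(0)^TU(0)$ is positive definite with leading block $C$. We choose $U$ below. Put
$$w=Y(t)-Y(t/2)=\tfrac t2(1,0,\kappa t)^T,$$
and define $\varphi(t)\in R^3$ by $\varphi'=UDY'$ and $\varphi(0)=0$. Define $v(t)\in R^3$ and $\varphi_0(t)$ by
$$(\varphi_0-v^Tw)v+DU^T(\varphi-UDw)=\sqrt{\varphi_0^2+\|\varphi\|^2}\;w,\qquad \varphi_0'=v^TY',\quad\varphi_0(0)=1. \tag{3.1}$$
The first equation determines $v$ analytically in $(t,\varphi_0)$ by the implicit function theorem. The second is then an ordinary differential equation. We find $D^{-1}v=O(t)$ and $v=t\zeta/4+O(t^2)$.

Let $J(t)$ be the $4\times3$ matrix with first row $v^T$ and remaining block $UD$. With $\tilde y_3=y_3-\frac23\kappa y_1^2$, set
$$r(y)=\binom{\varphi_0(y_1)}{\varphi(y_1)}+J(y_1)(y_2e_2+\tilde y_3e_3)+\tfrac12(\sigma y_2^2+\tilde y_3^2)(1,0,0,0)^T.$$
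Its Jacobian at $Y(t)$ is $J(t)$. Equation (3.1) says that $g=(G+\|r\|I)w$ along $Y$. This proves the first assertion of (a), all of (d), and the first sentence of (e).

Put $s=Y(t)-Y(2t)=-t(1,0,2\kappa t)^T$. By (3.1) at $2t$, the vector $z$ equals $\|r(Y(t))\|/\|r(Y(2t))\|$ times
$$g+\|r(Y(2t))\|s-J(2t)^T\big[r(Y(t))-r(Y(2t))-J(2t)s\big]. \tag{3.2}$$
The bracket is $O(t^2)$ and $D^{-1}J(2t)^T$ is bounded. Hence $D^{-1}g/t$, $-D^{-1}z/t$ and $D^{-1}BD^{-1}$ are analytic at $t=0$, with values
$$\hat g=\tfrac12(\hat Ge_1+e_1+\kappa e_3),\qquad \hat z=\tfrac12(e_1+3\kappa e_3-\hat Ge_1),\qquad \hat B=\hat G+4\hat z\hat z^T.$$
Note that $\hat Be_1=\hat g+\kappa e_3$ and $Dd/t\to\hat x-e_1$. Thus $F(t)=D^{-1}(Bd+g)/t$ satisfies
$$F(0)=\hat B\hat x-\kappa e_3. \tag{3.3}$$

Put $\pi_0=\xi_1+3\mu$ and $\bar\zeta=(1,\gamma)^T$. Choose $\hat G$ so that its Gram matrix in the basis $e_1,e_2,\hat x$ is
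$$\begin{pmatrix}C&-\pi_0\bar\zeta\\-\pi_0\bar\zeta^T&\mu-4\pi_0^2\end{pmatrix}.$$
This matrix is positive definite, because $\bar\zeta^TC^{-1}\bar\zeta=2+4\gamma^2/(1+2\gamma^2)<4$ and $8\pi_0^2\le128\mu^2<\mu$. We obtain
$$\hat z^T\hat x=\pi_0,\qquad e_1^T\hat B\hat x=e_2^T\hat B\hat x=0,\qquad \hat x^T\hat B\hat x=\mu.$$
So $F(0)=0$ and (c) holds. Also $\hat g^T(\hat x-e_1)=-\mu-\frac34$ and $-\hat z^T(\hat x-e_1)=\frac14-\pi_0>\frac15$, which gives (b).

We choose the higher coefficients of $U$ by induction. Suppose that $f(Y(t))-h(t)=O(t^{i+2})$ and $F=O(t^i)$. For constant $U$ this holds with $i=1$.

First add $\Delta t^i$ to $U_{11}$. This changes $F$ by $O(t^i)$, and it changes $\frac{d}{dt}f(Y(t))=Y'^T(G+\|r\|I)w$ by $U_{11}(0)\Delta t^{i+1}+O(t^{i+2})$. A suitable $\Delta$ therefore gives $f(Y(t))-h(t)=O(t^{i+3})$.

Next add $t^i$ times a vector to the third column of $U$. This changes $\varphi$ and $UDw$ by $O(t^{i+3})$, and $D^{-1}v$ by $O(t^{i+1})$. It changes $\varphi_0$ and the bracket in (3.2) by $O(t^{i+2})$, and $f(Y(t))$ by $O(t^{i+4})$. Hence, at order $t^i$, the change in $F$ is obtained by linearizing (3.3) in $\hat G_{13},\hat G_{23},\hat G_{33}$. These three entries can be varied freely, since $U(0)$ is invertible. The linearization is triangular with diagonal $L/2,L,L$, so we can achieve $F=O(t^{i+1})$. Finitely many steps give (a).

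Finally, suppose $h'''(0)=0$. For constant $U$ we have $f(Y(t))=\frac12+\frac38t^2+O(t^4)$, so the induction leaves $U_{11}'(0)=0$. Then $\varphi$, $UDw$, $v_1$ and $v_2$ are linear up to $O(t^3)$, and $\varphi_0=1+t^2/8+O(t^4)$. The formula for $r$ now gives the rest of (e). □

Long steps amplify errors. The next lemma provides minimizers at which the errors are squared. Its proof removes terms degree by degree, as in the classical computation of normal forms.

**Lemma 3.3.** *Let $\gamma=-3$, $\sigma=1/4$ and $h'''(0)=0$. Put $\ell(y)=y_1+y_2$ and $X(t)=(3t,t,0)^T$. There is an analytic map satisfying* (a)–(d) *for which, uniformly in $t$,*
$$\Phi(y)=Y(\ell(y)/2)+O\big(\|y-X(t)\|^2+\|y\|^{100}\big). \tag{3.4}$$

*Proof.* Start with the map of Lemma 3.2. Put $w(y)=y-Y(\ell(y)/2)$ and consider the differential form
$$E=\big(g-(G+\|r\|I)w\big)^Tdy=\sum_i(r_i-w^T\nabla r_i)\,dr_i-\|r\|\,w^Tdy.$$
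It suffices to bound $E$ by the error term in (3.4). By (d),
$$I-S(0)=\tfrac34\nabla\ell\,\nabla\ell^T,\qquad (G(0)+I)e_1=\tfrac32\nabla\ell.$$
Thus $\Phi'(0)=\frac12e_1\nabla\ell^T$ and $E=O(\|y\|^2)$.

Use the coordinates $v_1=y_1-3y_2$, $v_2=y_2$, $v_3=y_3-\frac23\kappa v_1^2$. Then $Y$ is the $v_1$-axis, $X$ is the $v_2$-axis, and $\ell=v_1+4v_2$. The linear part of $w$ is the vector field $W=\sum v_i\partial_i-\frac12\ell\,\partial_1$. For $j=2,\dots,99$ in turn, we remove from the coefficients of $E$ the monomials
$$v_2^j,\qquad v_2^{j-1}v_3,\qquad v_1v_2^{j-1}. \tag{3.5}$$

Let $\chi_1,\chi_2$ be homogeneous polynomials of degree $j$, and $\Psi$ one of degree $j+1$. Add to $r_1,r_2$ the polynomials $\Delta_1,\Delta_2$ determined by
$$\Delta_1dr_1(0)+\Delta_2dr_2(0)=\chi_1dv_1+\chi_2dv_2,$$
and add $\Psi-\ell\chi_1/2$ to $r_0$. The terms of $E$ of degree below $j$ are unchanged. Those of degree $j$ change by
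$$d\Psi+\big[(\tfrac12-W)\chi_1\big]dv_1+\big[(1-W)\chi_2-2\chi_1\big]dv_2.$$

Choose $\Psi$ as $v_3$ times a combination of (3.5), so as to clear these monomials from the coefficient of $dv_3$. Let $\mathcal V$ be the span of (3.5), with the last monomial omitted if $j=2$. By (e), the omitted monomial does not occur in the coefficients of $dv_1,dv_2$, and $d\Psi$ does not create it there. The operator $W$ preserves $\mathcal V$, and its eigenvalues on $\mathcal V$ belong to $\{j,j-\frac12\}$. So we can choose $\chi_1\in\mathcal V$ and then $\chi_2\in\mathcal V$ to clear the other two coefficients.

At the end $E=O(v_1^2+v_3^2+\|y\|^{100})$, as required. All corrections lie in the ideal $(v_2,v_3)^2$, so $r$ and $J$ are unchanged along $Y$. The corrections of $r_0$ have degree at least three, so $S(0)$ is unchanged. □

We call the map of Lemma 3.2 with $\sigma=1+\gamma^2/4$ a model of *type I*, and give it the entry curve $X(t)=Y(2t)$. It has $S(0)\succ0$. We call the map of Lemma 3.3 a model of *type II*, with the entry curve $X$ defined there. By (d), both types satisfy
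$$\nabla^2f(0)\succ0,\qquad \|X'(0)\|\le4,\qquad f(X(t))\le\tfrac12+18t^2\quad\text{for small }t. \tag{3.6}$$

Now we connect five models. Fix $\nu>0$ with $4\nu\le\mu$ and $18\nu^2<\omega$. Put $\beta=\sqrt{2\omega/3}<1$ and
$$a=(0,0,0),\quad b=(0,0,1),\quad c=(1,0,1),\quad q=(\tfrac12,0,\tfrac{1+\rho}2),\quad q'=(0,0,\tfrac{1+\rho}2),\quad p=(0,0,\rho).$$
The models are listed in Table 1, where a subscript denotes the centre and curves are written in global coordinates. In each row the third frame vector points to the next centre, and $L$ is the distance to it. The target is regarded as a function of the local parameter.

**Table 1: The five minimizers.**

| Centre | Frame | Type | $\gamma$ | Local parameter | Target |
|---|---|---|---|---|---|
| $a$ | $e_1,\ e_2,\ e_3$ | II | $-3$ | $t$ | $X_b(\beta t)$ |
| $b$ | $\frac{e_2+e_3}{\sqrt2},\ \frac{e_2-e_3}{\sqrt2},\ e_1$ | I | $0$ | $\beta t$ | $X_c(\eta(t))$ |
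| $c$ | chosen below | II | $-3$ | $\eta(t)$ | $X_q(\nu_1t)$ |
| $q$ | $e_3,\ e_2,\ -e_1$ | I | $\Gamma$ | $\nu_1t$ | $X_{q'}(\nu_2t)$ |
| $q'$ | $e_2,\ e_1,\ -e_3$ | I | $\Gamma$ | $\nu_2t$ | $X_a(\lambda t)$ |

If the step from $a$ is shortened by the factor $\rho$, it ends on the quadratic curve
$$P(t)=(1-\rho)Y_a(t)+\rho X_b(\beta t),\qquad P(0)=p.$$
The vectors $P'(0)$, $c-p$ and $e_3$ are independent, since $e_2^TP'(0)\ne0$.

The third frame vector at $c$ points along $p-c$, so $\ell_c(P(t))=m_1t+m_2t^2$ for some $m_1,m_2$. Put $\eta(t)=\frac38m_1t+\frac34m_2t^2$. Then
$$4\eta(t)-\ell_c(P(t))=\tfrac43t\eta'(t). \tag{3.7}$$
As the frame at $c$ rotates about its third vector, $m_1$ varies as a nonzero sinusoid. Hence $0<\eta'(0)\le\nu\beta$ on an interval of angles. We choose an angle in this interval such that:

- the first frame vector is orthogonal neither to $e_2+e_3$ nor to $P'(0)\times(c-p)$;
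- $\zeta_c$ is not orthogonal to $e_3$.

These conditions exclude only finitely many angles. Put $\nu_1=\nu\eta'(0)$ and $\nu_2=\nu\nu_1$, and let $\lambda\le\nu\nu_2$ be a power of $\rho$. Then $\xi_1=0$ at $a$, and $\|\xi\|\le4\nu\le\mu$ at the other centres.

We take $h(t)=\frac12+\frac38t^2$ except at $b$. There we use the model already built at $a$ to define
$$h_b(2\beta t)=f(Y_a(t))+\delta g(Y_a(t))^Td_a(t)+t^{50}. \tag{3.8}$$
The right side is $\frac12+\omega t^2+O(t^3)$, so $h_b$ has the required form. The constant $\Gamma\ge1$ is chosen later. Only the models at $q$ and $q'$ depend on it.

It remains to define a model at $p$. Put
$$\psi(t)=(1,\sqrt{2\omega}\,t,0)^T,\qquad \vartheta=\frac{\|\psi\|}{\|r(Y_a(t))\|},\qquad V(t)=X_c(\eta(t))-P(t).$$
Define an analytic $3\times3$ matrix $J_p(t)$ by its action on a basis:
$$J_pP'=\psi',\qquad J_p(P-Y_a)=(1,0,1)^T,\qquad J_pV=-\frac{t^3\psi}{1+\vartheta\|\psi\|^2}.$$
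Then $\|J_p^{-1}\|=O(t^{-3})$. Near $p$, set $r(P(t)+y)=\psi(t)+J_p(t)y$ for $y\in\operatorname{span}\{c-p,e_3\}$. Its Jacobian along $P$ is $J_p$, and $f(P(t))=\frac12+\omega t^2$. The gradient $g_p=J_p^T\psi$ satisfies $g_p^T(P-Y_a)=1$. In particular, $g(p)$ is a nonzero multiple of $P'(0)\times(c-p)$.

Place the values of the six models in mutually orthogonal coordinate blocks of $R^{30}$, using 23 coordinates. This defines a map $\bar r$ near six small disjoint closed balls about the centres. We take the balls of radius less than $1/2$ and disjoint from the half-space
$$\mathcal H=\{x: e_1^Tx\ge(1+\rho)/(2\rho)\}.$$
By orthogonality, $z(Y_a,P)=\vartheta g_p$. Hence $B_p=G(P)+Z(Y_a,P)=J_p^TJ_p+\vartheta g_pg_p^T$ satisfies
$$B_pV=-t^3g_p,\qquad g_p^TV=O(t^3),\qquad \|B_p^{-1}\|=O(t^{-6}). \tag{3.9}$$

**Definition 3.1.** A smooth map $r:R^3\to R^{30}$ is *admissible* if $f\ge1$ on $\mathcal H$ and, on the ball about each centre $\bar x$,
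$$\|r(x)-\bar r(x)\|+\|J(x)-\bar J(x)\|\le\|x-\bar x\|^{100}.$$
At iteration $k$ the algorithm is *ready* at a minimizer, with parameter $t$ and error $e$, if iteration $k-1$ was updating and $\|x_{k-1}-Y(2t)\|+\|x_k-Y(t)\|\le e$.

We now run the algorithm on an admissible map. All constants and smallness thresholds below are uniform over admissible maps and over $\epsilon\le1/8$. The symbols $B$ and $d$ keep their meaning from Lemma 3.2.

**Lemma 3.4.** *At any of the five minimizers, let the local parameter $t$ be small and let $t^{100}\le e\le t^{10}$.*

(i) *Suppose that a GN iteration starts at $x_k=X(t)+O(e)$. For type I, the algorithm is ready after one iteration, with parameter $t$ and error $O(e)$. For type II, it is ready after two iterations, with parameter $\ell(x_k)/4$ and error $O(e^2+t^{100})$, and the first of the two is not updating. These iterations take unit steps, and their tests are decided by strict inequalities.*

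(ii) *Suppose that the algorithm is ready with parameter $t$, error $O(e)$ and $\|R\|\le t^{10}$. Then*
$$d_k=d-B^{-1}Rd+O(t^{-3}e+t^{-4}\|R\|^2). \tag{3.10}$$
*Except possibly at $a$, the unit step is accepted, the iteration is not updating, and $x_{k+1}=T(t)+O(t^{-3}e+t^{-2}\|R\|)$.*

*Proof.* (i) By Lemma 3.2(a) and (3.4), full GN steps lead to the stated points. In local coordinates, the last step is $s=-te_1+O(t^2)$. For type II the preceding step is $s=-t(1,1,0)^T+O(t^2)$. Since $z=S(0)s+O(t^2)$, the ratios $z^Ts/\|s\|^2$ tend to $\frac14$ and $-\frac12$, respectively. This decides the switch. In both cases
$$f(x+s)-f(x)-\delta g^Ts=-(1-\delta)s^T(G(0)+I)s+\tfrac12s^T(G(0)+S(0))s+O(t^3)<0.$$

(ii) We have $B_k=B+R+O(e/t)$ and $g_k=-Bd+O(e)$, while $\|B^{-1}\|=O(t^{-2})$. This gives (3.10). At $b,c,q,q'$, it follows from (3.6) that
$$f(x_k+d_k)\le\tfrac12+18\nu^2t^2+O(t^3),\qquad f(x_k)+\delta g_k^Td_k=\tfrac12+\omega t^2+O(t^3).$$
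So the unit step is accepted. Orthogonality of the blocks gives $z_k=O(t)$, whereas $\|s_k\|\to L$. Thus the iteration is not updating. □

The next lemma describes one *round*, from $a$ back to $a$.

**Lemma 3.5.** *There is $M$, independent of $\Gamma$, with the following property. Let $\tau$ be a sufficiently small power of $\rho$, and suppose that*
$$\text{the algorithm is ready at }a\text{ with parameter }t\text{ and error }\tau^{60},\quad |t/\tau-1|\le\tau^{30},\quad \|R\|\le\tau^{48}. \tag{3.11}$$
*Then the iterates pass near $b$ or $p$, and then near $c,q,q',a$, staying within $O(\tau)$ of these points. After 12 or 11 iterations, respectively, the algorithm is ready at $a$ with a parameter $t^+$, error $O(\tau^{80})$ and a remainder $R^+$, where*
$$\begin{aligned}
t^+&=\lambda t+O(\tau^{40}),& \|R^+\|&\le M\Gamma^{-2}\|R\| &&\text{for a round through }b,\\
t^+&=\lambda\tau+O(\tau^{40}),& \|R^+\|&\le M\Gamma^{-2}(\|R\|+\tau^{49}) &&\text{for a round through }p.
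\end{aligned}$$
*If $\|R\|\le\tau^{52}$, the round goes through $p$.*

*Proof.* By (3.10), $d_k-d=-B^{-1}Rd+O(\tau^{57})=O(\tau^{46})$. Hence (3.8) gives
$$\Xi:=f(x_k+d_k)-f(x_k)-\delta g_k^Td_k=t^{50}-v^TB^{-1}Rd+O(\tau^{57}),$$
where $v=\bar g(X_b(\beta t))-\delta\bar g(Y_a(t))$ and $\bar g=\bar J^T\bar r$. By Lemma 3.2(b) and (d), $D^{-1}v=\frac{3\beta}{2\sqrt2}e_3+O(t)$. Lemma 3.2(c) then gives $B^{-1}v=M_0t^{-1}(d+O(t))$ with $M_0>0$. Therefore
$$\Xi=t^{50}-M_0t^{-1}d^TRd+O(\|Rd\|+\tau^{57}). \tag{3.12}$$
In particular, $\Xi>0$ if $\|R\|\le\tau^{52}$.

*Case 1: $\Xi\le0$.* The unit step is accepted and ends at $X_b(\beta t)+O(\tau^{46})$. As in Lemma 3.4(ii), it is not updating. The vector $\zeta_a=(1,-3,0)^T$ is not orthogonal to the first frame vector at $b$, and $\zeta_b$ is not orthogonal to the first frame vector at $c$. By Lemma 3.1, the remainders at $b$ and $c$ are therefore $O(\|R\|)$. By Lemma 3.4, the iterates arrive at $X_c(\eta(t))+O(\tau^{43})$. The algorithm becomes ready at $c$ with parameter $\eta(t')$ and error $O(\tau^{86})$, where $t'=t+O(\tau^{43})$.

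*Case 2: $\Xi>0$.* From (3.12) and $\|Rd\|^2\le\|R\|\,d^TRd$ we obtain
$$d^TRd=O(\tau^{51}+\tau^2\|R\|). \tag{3.13}$$
The trial point for $\alpha=\rho$ is $P(t)+O(\tau^{46})$. It is accepted because $\omega<\frac38-\rho\delta(\frac34+\mu)$. This iteration is updating, since $z_k^Ts_k\to1$ and $\|s_k\|\to\rho$.

In Lemma 3.1 we have $\|z'\|/|z'^Ts_k|=O(\tau^{-1})$, by Lemma 3.2(b). The bound (3.13) also holds for $s_k^TRs_k$. So the new remainder has norm at most
$$2\|R\|+O(\tau^{-2})s_k^TRs_k=O(\|R\|+\tau^{49}).$$

It follows that $B_{k+1}=B_p+O(\tau^{46})$, and (3.9) gives $d_{k+1}=t^{-3}V+O(\tau^{37})$. Since $e_1^TV(0)=1$, every trial stepsize $\alpha\ge\tau^3/\rho$ leads into $\mathcal H$ and is rejected. The stepsize $\tau^3$ leads to
$$x^+=P(t)+(\tau/t)^3V(t)+O(\tau^{40})=X_c(\eta(t))+O(\tau^{30}).$$
It is accepted by (3.6), because $18\eta'(0)^2<\omega$ and $\tau^3g_{k+1}^Td_{k+1}=O(\tau^3)$. Again the iteration is not updating. By (3.7),
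$$\ell_c(x^+)=4\eta(t)+\big((\tau/t)^3-1\big)\tfrac43t\eta'(t)+O(\tau^{40})=4\eta(\tau)+O(\tau^{40}).$$
Thus the discrete stepsize resets the parameter. The algorithm becomes ready at $c$ with parameter $\eta(t')$ and error $O(\tau^{60})$, where $t'=\tau+O(\tau^{40})$. The remainder is still $O(\|R\|+\tau^{49})$, since $g(p)$ is not orthogonal to the first frame vector at $c$.

In both cases the rest of the round follows from Lemmas 3.1 and 3.4. Since $\zeta_c^Te_3\ne0$, the update at $q$ enlarges the remainder by at most a constant factor. For small $\tau$, none of the factors so far depends on $\Gamma$. As $\tau\to0$, the projections of Lemma 3.1 at $q'$ and at $a$ tend to
$$y\mapsto(y_1,-y_3/\Gamma,y_3)\qquad\text{and}\qquad y\mapsto(-y_2/\Gamma,y_2,y_3)$$
in global coordinates. All remainders are thus $O(\tau^{48})$. The arrival errors at $X_q(\nu_1t')$, $X_{q'}(\nu_2t')$ and $X_a(\lambda t')$ are $O(\tau^{46})$, $O(\tau^{43})$ and $O(\tau^{40})$. Lemma 3.4(i) at $a$ gives the stated parameter and error.

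The product of the two limiting projections is $y\mapsto(-y_2/\Gamma,-y_3/\Gamma,y_3)$. The remainder $R_q$ at $q$ annihilates a unit vector tending to $e_3$. Hence $\|R^+\|\le(\Gamma^{-1}+o(1))^2\|R_q\|$, which completes the proof. □

We now fix $\Gamma$ so that $M\Gamma^{-2}\le\lambda^{100}$.

**Lemma 3.6.** *Let $j_0$ be sufficiently large, and let (3.11) hold with $t=\tau=\lambda^{j_0}$. Number the rounds from $j_0$. Then (3.11) holds with $\tau=\lambda^j$ at the start of every round $j$. Moreover, for every $i\ge j_0$, some round $j\in[i,13i/12+1]$ goes through $p$.*

*Proof.* We use induction on $j$. Lemma 3.5 preserves the bounds on the error and the remainder, since $\lambda^{100}(\tau^{48}+\tau^{49})\le(\lambda\tau)^{48}$. It remains to control the parameter $t_j$.

Let $i$ be $j_0$ or the index following a round through $p$, and suppose that rounds $i,\dots,j-1$ go through $b$. The remainder at the start of round $j$ has norm at most $\lambda^{48i+100(j-i)}$. This is at most $\lambda^{52j}$ when $j\ge13i/12$, which forces a round through $p$. Since round $j-1$ goes through $b$ when $j>i$, we must have $j\le13i/12+1$. Summing the parameter errors in Lemma 3.5 now gives
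$$|t_j/\lambda^j-1|=O(\lambda^{39i})=O(\lambda^{36j}).$$
For large $j_0$ this is at most $\lambda^{30j}$, which closes the induction. The same bound on the runs through $b$ proves the last assertion. □

We can now prove the main result.

**Theorem 3.1.** *Let $\delta\in(0,\frac12)$, $\rho\in(0,1)$, $\epsilon>0$ and a symmetric positive definite $A_0\in R^{3\times3}$ be given. There are a polynomial map $r:R^3\to R^{30}$ with $f$ coercive, six points, and a nonempty open set of starting points, from each of which Algorithm 2.1 has exactly these six accumulation points. Moreover:*

(i) *Five of the points are local minimizers with positive definite Hessian. At three of them $S\succeq2\epsilon I$.*

(ii) *The sixth point $p$ has $g(p)\ne0$.*

(iii) *The number of indices $k\le N$ with $\|g_k\|\ge\|g(p)\|/2$ is $\Theta(\log N)$.*

*The same conclusions hold for all initial matrices sufficiently close to $A_0$.*

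*Proof.* Replacing $r(x)$ by $\Lambda r(x/\sqrt\Lambda)$ and $(x_0,A_0,\epsilon)$ by $(\sqrt\Lambda x_0,\Lambda A_0,\Lambda\epsilon)$ multiplies the iterates by $\sqrt\Lambda$ and $S$ by $\Lambda$. The models do not depend on $\epsilon$ or $A_0$. So we may assume that $\epsilon\le1/8$ and that $S\succeq2\epsilon I$ at $b,q,q'$.

*The first iterations.* Fix $\tau=\lambda^{j_0}$ with $j_0$ large, and put
$$x_0=-e_1,\quad x_1=x_0+e_3,\quad x_2=x_1+e_2,\quad x_3=X_a(\tau),\qquad z_0=e_3+Ke_2,\quad z_1=e_2+Ke_1.$$
Here $K\ge1$ is chosen with $\|A_0\|K^{-2}\le\tau^{60}$. Let $A_1,A_2$ be the BFGS updates for $(s_0,z_0)$ and $(s_1,z_1)$. The projection computation at the end of Lemma 3.5 gives
$$y^TA_2y\le\tau^{60}\|y\|^2\quad\text{whenever }z_1^Ty=0. \tag{3.14}$$

Let $o_0,\dots,o_5$ be six unused coordinate vectors of $R^{30}$, and let $Q$ be large. For $i=0,1,2$ put $g_i=-(I+A_i)s_i$ and $Q_i=(3-i)Q$. Prescribe
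$$r(x_i)=Q_io_i,\qquad J(x_i)=\frac{o_ig_i^T}{Q_i}+\frac{o_{i+1}}{Q_{i+1}}\Big(g_{i+1}-\frac{Q_i}{Q_{i+1}}z_i\Big)^T+(o_3,o_4,o_5)H_i,$$
omitting the middle term for $i=2$. For large $Q$ we can choose the $3\times3$ matrix $H_i$ so that $G(x_i)=I$.

These data produce the stated $g_i,z_0,z_1$. For large $Q$, the three unit steps satisfy (2.1) strictly. The first two iterations are updating. The third is not, since $z_2=O(1/Q)$. By Lemma 3.4(i), Lemma 3.1 and (3.14), two more iterations leave the algorithm ready at $a$ with parameter $\tau$, error $O(\tau^{100})$ and $\|R\|=O(\tau^{60})$.

All tests in these five iterations are decided strictly. Hence, for any admissible map with the prescribed data, the hypothesis of Lemma 3.6 holds throughout a neighborhood of $(x_0,A_0)$.

*The polynomial.* Choose a smooth map into the 29 coordinates used so far that equals $\bar r$ near the six balls, has the prescribed data at $x_0,x_1,x_2$, and has norm at least 3 on $\mathcal H$. Let $\mathcal P$ consist of these three points and the six centres.

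By Weierstrass approximation, followed by a Hermite interpolation correction, this map can be approximated arbitrarily well in $C^{101}(\{\|x\|\le4\})$ by a polynomial with the same derivatives up to order 100 on $\mathcal P$. As the last component take
$$\big(\|x\|^2/9\big)^{n_0}\prod_{\bar x\in\mathcal P}\|x-\bar x\|^{102}.$$
Its derivatives up to order 100 vanish on $\mathcal P$. It is coercive and at least 2 for $\|x\|\ge4$. As $n_0\to\infty$, it tends to zero in $C^{101}$ on $\{\|x\|\le2\}$, which contains the six balls. By Taylor's theorem, a close approximation and a large $n_0$ give an admissible polynomial with the prescribed data. The choice of $j_0$ was uniform over admissible maps, so it remains valid.

*The accumulation points.* By Lemmas 3.5 and 3.6, all accumulation points lie in $\{a,b,c,q,q',p\}$, and the points other than $b$ are accumulation points. Each round has 11 or 12 iterations. So Lemma 3.6 gives at least a constant multiple of $\log N$ visits to $p$ among the first $N$ iterates, for large $N$.

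Assumptions A and B hold and $f^*=\frac12$. Theorem 2.1 therefore bounds the number of these visits by $O(\log N)$. This proves (iii) and shows that infinitely many rounds go through $b$. Assertions (i) and (ii) are properties of the models. □

**Remark 3.1.** Each of $b,q,q'$ satisfies all hypotheses of the superlinear convergence theorem [13, Theorem 2.3] except $x_k\to x^*$. That hypothesis therefore cannot be weakened to the requirement that $x^*$ be an accumulation point.

**Remark 3.2.** The Jacobian has rank two at the five minimizers, and a loss of rank is necessary. Suppose that an accumulation point $x^*$ is a minimizer with $\nabla^2f(x^*)\succ0$ and $G(x^*)\succ0$. Since $B_k\succeq G(x_k)$, we have $\|s_k\|=O(\|x_k-x^*\|)$ near $x^*$. Quadratic growth and $f(x_k)\downarrow f(x^*)$ then force $x_k\to x^*$.

## 4 Conclusions

We have determined how often the method of Zhou and Chen can return to points with large gradients. With a bounded level set and nondegenerate stationary accumulation points, this happens $O(\log N)$ times in $N$ iterations. For every Armijo constant below $1/2$, the bound is attained by a polynomial problem in three variables from an open set of starting points.

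The example concerns exact arithmetic. Its degree is high and was not estimated, and we do not claim that it persists under arbitrary perturbations of the residuals. We leave open whether such an example exists in two variables or with quadratic residuals.
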